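# Smooth Entries of a Singular Pseudo-Covariance Matrix in State Estimation with Random Measurement Droppings and a Slow Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary distribution is studied for the pseudo-covariance matrix of the sensitivity penalization based state estimator with Markov measurement droppings. The Kalman filter with intermittent observations is a special case. The plant is assumed stable, with positive definite process noise and injective covariance updates. If the process noise seen in some output direction is at least as large as the measurement noise, the distribution is carried by a Cantor set of zero volume. The entries of the matrix can nevertheless be very smooth. Suppose that the plant has one weakly observed pole $1-h$, and that the remaining modes stay away from the unit circle and satisfy explicit invertibility, controllability and observability conditions. For every sufficiently small $h$, each linear function of the matrix that sees the slow mode then has a density whose number of continuous derivatives is of exact order $1/h$. Hence, for any $k$ and any state dimension $n\ge2$, there is an open set of plants for which every entry has a $C^k$ density while the matrix is singularly distributed. The threshold on $h$ is not computed.

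## I. Introduction

When measurements travel over an unreliable channel, the covariance recursion of a Kalman filter becomes random [2]. Under mild conditions it has a stationary distribution [3], [4], and what is known about its fine structure points to roughness. Censi [3] obtained a fractal support under a non-overlapping condition. Kar, Sinopoli and Moura [4] identified the support in general, and showed that it is fractured in a scalar example.

In [1], Zhou derived an estimator that also tolerates parametric errors, and gave conditions under which its pseudo-covariance matrix (PCM) has a stationary distribution. Ergodicity and approximations of this distribution were studied in [5]. The simulations of [1] contain an unexplained observation: each entry of the stationary PCM appears to have a continuous density. This is contrasted there with the fractured support of the Kalman filter.

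It is natural to ask whether this can really happen. The recursion receives only one random bit at each step, and the ranges of its two maps are disjoint in that example. Can a matrix that lives on a Cantor set have smoothly distributed entries, and is the sensitivity penalty responsible?

This paper shows that it can, and that a slow mode coupled to fast modes is enough, with or without the penalty. For stable plants with a weakly observed pole $1-h$ that satisfy conditions (C1) and (C2) below, the order of smoothness is determined up to constant factors for all small $h$. The plant of [1] belongs to a family satisfying these conditions. Its joint distribution is proved to be singular at the published parameter values, whereas smoothness of its entries is proved only for sufficiently slow members of the family. I know of no earlier theorem giving a density for an entry of the stationary covariance matrix under binary measurement droppings.

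The closest results concern projections of fractal measures. Peres and Schlag [6] give Sobolev regularity for typical projections. For prescribed projections, Algom, Rodriguez Hertz and Wang [7] treat self-similar measures whose rotations have a spectral gap, including singular measures with continuous projected densities. The Sobolev order in these theorems is bounded in terms of the ambient dimension. Absolute continuity of prescribed projections is obtained in [8] for classes of planar self-conformal and self-affine measures, and in [9] for self-similar ones. Here there are only two maps, which are neither conformal nor both affine. The order of smoothness is unbounded in a fixed dimension, and no arithmetic condition or exceptional set of small $h$ is needed.

Two ideas are borrowed. That a fixed gain per step can overcome a weak contraction underlies [10]–[12]. The cancellation argument is Dolgopyat's [13], in the form given by Dyatlov and Jin [14]. The new part is a geometric analysis of the Riccati maps that makes the gain uniform in $h$.

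Section II describes the model. Subsection III.A gives preliminary results, and Subsection III.B the main theorems. Section IV treats the example of [1], and Section V concludes. Longer proofs are in the appendix.

The following notation is used. $\mathrm{col}\{\cdot\}$ stacks its arguments, and $e$ is the first unit vector. Binary words are written in time order, $|\omega|$ is the length of $\omega$, and $0^k$ is a run of $k$ zeros. The relations $\lesssim$ and $\asymp$ hold up to positive constant factors. A $C^k$ density is understood to be $C^k$ on the whole real line.

## II. The Pseudo-Covariance Recursion and the Plant Model

Consider a time invariant plant with $n$ states, nominal matrices $A,B,C$ and noise covariances $Q,R>0$. Let $S,T$ be the sensitivity matrices of [1], and let $\lambda\ge0$ be the penalty weight. Put
$$G=BQ^{1/2},\qquad H=\mathrm{col}\{R^{-1/2}CA,\ \sqrt\lambda S\},\qquad D=\mathrm{col}\{R^{-1/2}CB,\ \sqrt\lambda T\}Q^{1/2}.$$
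The arrival indicators $\gamma_t\in\{0,1\}$ form a Markov chain whose four transition probabilities are at least $p>0$. In the form used in the proof of Theorem 2 of [1], the PCM obeys $P_{t|t}=g_{\gamma_t}(P_{t-1|t-1})$, where
$$g_\gamma(P)=[A\ \ G]\left(\mathrm{diag}\{P^{-1},I\}+\gamma[H\ \ D]^T[H\ \ D]\right)^{-1}[A\ \ G]^T .\tag{1}$$
For $\lambda=0$ this is the covariance recursion of [2]. The matrix inversion lemma gives
$$g_\gamma(P)=APA^T+GG^T-\gamma N\Omega^{-1}N^T=W_\gamma+E_\gamma(P^{-1}+M_\gamma)^{-1}E_\gamma^T,\tag{2}$$
in which $N=APH^T+GD^T$, $\Omega=I+DD^T+HPH^T$, and
$$W_\gamma=G(I+\gamma D^TD)^{-1}G^T,\quad E_\gamma=A-\gamma GD^T(I+DD^T)^{-1}H,\quad M_\gamma=\gamma H^T(I+DD^T)^{-1}H .$$

The standing assumption is the following.

**(C0)** $A$ is Schur stable, $GG^T>0$, and $E_0,E_1$ are invertible.

When $T=0$, one has $E_1=(I+GG^TC^TR^{-1}C)^{-1}A$, so the last requirement just says that $A$ is invertible. Both maps are monotone, and $g_1\le g_0$. The fixed point of $g_0$ is denoted by $\bar P$.

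If $n\ge2$ and $1-h$ is a simple pole, state coordinates can be chosen in which
$$A=\mathrm{diag}\{1-h,\ A_f\},\qquad G=\mathrm{col}\{b^T,\ G_f\},\qquad H=[\,hc\ \ H_f\,].\tag{3}$$
The mode is slow and weakly observed when $h$ is small and the *data* $(A_f,b,G_f,c,H_f,D)$ stay bounded. For a stable $A_f$, define
$$\bar y=\|b\|^2/2,\qquad \bar v=(I-A_f)^{-1}G_fb,\qquad \bar U=A_f\bar UA_f^T+G_fG_f^T,$$
$$\bar N=A_f\bar UH_f^T+G_fD^T,\qquad \bar\Omega=I+DD^T+H_f\bar UH_f^T,\qquad q(y)=\bar\Omega^{-1}(yc+H_f\bar v+Db).$$
Two conditions will be imposed on the data. Both are open, and neither involves $h$ or the channel.

**(C1)** $A_f$ is Schur stable, $GG^T>0$, and both $A_f$ and $A_f-G_fD^T(I+DD^T)^{-1}H_f$ are invertible.

**(C2)** For each $y\in[0,\bar y]$, the pair $(A_f,\bar Nq(y))$ is controllable and the pair $(A_f,q(y)^TH_f)$ is observable.

Condition (C1) implies (C0) for small $h$.

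## III. Regularity Analysis of the Stationary Distribution

### A. Preliminary Results

For a word $\omega$, let $g_\omega$ be the corresponding composition, so that $g_{\omega\omega'}=g_{\omega'}\circ g_\omega$. The first lemma collects standard facts about Riccati maps; see, for example, [15].

**Lemma 1.** Each $g_\omega$ has the form $W_\omega+E_\omega(P^{-1}+M_\omega)^{-1}E_\omega^T$ with $M_\omega\ge0$. The matrices $F_\omega(P)=E_\omega(I+PM_\omega)^{-1}$ satisfy $F_{\omega\omega'}(P)=F_{\omega'}(g_\omega(P))F_\omega(P)$ and $F_\gamma=A-\gamma N\Omega^{-1}H$. For positive definite arguments and any vector $r$,
$$g_\omega(P)-g_\omega(P')=F_\omega(P')(P-P')F_\omega(P)^T,\tag{4}$$
$$F_\omega(P')=F_\omega(P)[I+(P-P')Z],\qquad 0\le Z\le (P')^{-1},\tag{5}$$
$$g_\omega(P+srr^T)=g_\omega(P)+\frac{s}{1+\mu s}F_\omega(P)rr^TF_\omega(P)^T,\qquad 0\le\mu\le r^TP^{-1}r,\tag{6}$$
$$g_\gamma(P)\ge F_\gamma(P)PF_\gamma(P)^T+W_1 .\tag{7}$$

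**Proof.** The form of $g_\omega$ and the product rule follow by induction, with
$$W_{\omega\gamma}=g_\gamma(W_\omega),\quad E_{\omega\gamma}=F_\gamma(W_\omega)E_\omega,\quad M_{\omega\gamma}=M_\omega+E_\omega^TM_\gamma(I+W_\omega M_\gamma)^{-1}E_\omega .$$
Direct multiplication gives the formula for $F_\gamma$ and (4)–(6), with $Z=M_\omega(I+P'M_\omega)^{-1}$ and $\mu=r^TM_\omega(I+PM_\omega)^{-1}r$. Inequality (7) follows from $W_0\ge W_1$ and $(I+PM)^{-1}P(I+MP)^{-1}\le(P^{-1}+M)^{-1}$. ◇

Under (C0), every $P>0$ lies in an invariant set $\{\delta I\le P\le t\bar P\}$. By (7), $F_\omega$ decays exponentially on this set. By (4), the limit
$$P_\infty=\lim_{t\to\infty}g_{\gamma_{-t}\cdots\gamma_0}(P)$$
exists, does not depend on $P$, and is continuous in the arrival sequence. With the channel in its steady state, $P_\infty$ is the stationary PCM. Its support is the range of this map.

The next lemma is a fractal uncertainty principle in the manner of [14]. It is adapted here to scales that need not factor into a past part and a future part.

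Let $a$ and $w$ be independent random words of fixed lengths, both at least $2l$. Assume that each letter takes each value with conditional probability at least $p_0>0$, given all other letters. Write $[\alpha]$ for the words $a$ that begin with $\alpha$, and $[\beta]$ for the words $w$ that end with $\beta$. For a real function $\Theta$, put
$$\Delta(\alpha,\beta)=\max_{a,a'\in[\alpha],\ w,w'\in[\beta]}\left|\Theta(a,w)-\Theta(a,w')-\Theta(a',w)+\Theta(a',w')\right|,$$
and let $\Delta_0=\Delta(\emptyset,\emptyset)$. Given a set $\mathcal W$ of words $w$, call $\beta$ *live* if $[\beta]$ meets $\mathcal W$.

**Lemma 2.** Let $K\ge1$ and $0<\kappa\le\theta<1$. Assume that $0<\Delta_0\le\theta^{-l}/K$, and that
$$K^{-1}\kappa^{j}\Delta(\alpha,\beta)\le\Delta(\alpha\alpha',\beta'\beta)\le K\theta^{j}\Delta(\alpha,\beta),\qquad j=|\alpha'|+|\beta'|,\tag{8}$$
whenever $\beta'\beta$ is live and $|\alpha\alpha'|,|\beta'\beta|\le2l$. Then, for every $\varphi$ and every $f$ vanishing outside $\mathcal W$,
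$$\left|\mathbf E\,\varphi(a)f(w)e^{i\Theta(a,w)}\right|\le K_1\Delta_0^{-\eta_1}\left(\mathbf E|\varphi|^2\,\mathbf E|f|^2\right)^{1/2},$$
where $K_1,\eta_1>0$ depend only on $p_0,K,\kappa,\theta$.

### B. The Matrix and Its Entries

The first theorem concerns the joint distribution. Its topological part is the non-overlapping argument of [3], [4].

**Theorem 1.** Assume (C0), and assume that $R^{-1}CGG^TC^T$ has an eigenvalue not smaller than $1$. Then the support of $P_\infty$ is a Cantor set of zero Lebesgue measure in the space of symmetric matrices.

The main result concerns scalar functions of $P_\infty$.

**Theorem 2.** Fix $p>0$ and a compact set of data satisfying (C1) and (C2). There are positive constants $h_0,\kappa_1,\kappa_2,\kappa_3$ such that the following holds for all these data and all $h\in(0,h_0)$. In the coordinates (3), let $\Phi(P)=\log\det P$, or let
$$\Phi(P)=\mathrm{tr}(LP),\qquad L=L^T\ne0,\qquad |L_{11}|\ge\kappa_3h\|L\| .$$

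1. As $|\xi|\to\infty$, one has $\mathbf E\,e^{i\xi\Phi(P_\infty)}=O(|\xi|^{-\kappa_1/h})$. Hence $\Phi(P_\infty)$ has a $C^k$ density for every $k<\kappa_1/h-1$.
2. This density is not $C^k$ for any $k\ge\kappa_2/h$.

The proof uses the fact that the effects of two arrivals on the slow variance are not additive. The defect is transmitted through the fast modes, so it decays exponentially with the time between the arrivals. Condition (C2) ensures that defects of every small size occur. Lemma 2 turns them into a fixed gain per step, while the slow contraction costs only $O(h)$ per step.

**Corollary 1.** Fix $n\ge2$, $k\ge0$, $\lambda\ge0$ and the channel. There is a nonempty open set of single output plants $(A,B,C,Q,R,S,T)$, with $B$ square, for which every entry of $P_\infty$ has a $C^k$ density and the support of $P_\infty$ is a Cantor set of zero volume.

**Proof.** In (3), let $A_f$ be diagonal with distinct entries in $(0,1)$. Let $B=I$, let $Q>0$ have positive entries, and let $S=0$, $T=0$. Take $C=[0\ \ C_f]$ with $C_f=[1\ \cdots\ 1]$, and $R<CQC^T$. Then $c=0$ and (C1) holds.

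Both $\bar v$ and $\bar U$ have positive entries. The first entry of $H_f\bar v+Db$ is $R^{-1/2}C_f\bar v>0$, and the others vanish. Thus $\bar Nq$ and $q^TH_f$ are positive multiples of $\bar UC_f^T$ and $C_fA_f$. Neither has a zero entry, so (C2) holds.

Now change coordinates by a fixed invertible matrix $\mathcal T$ whose first column has no zero. The $(i,j)$ entry of the new PCM is $\mathrm{tr}(LP)$ with $L_{11}=\mathcal T_{i1}\mathcal T_{j1}\neq0$. Apply Theorem 2 to a compact neighborhood of the data, and fix a small $h$. Since $1-h$ is a simple pole, every nearby plant has the form (3) with nearby $h$, data and $\mathcal T$. Theorems 1 and 2 apply to all these plants. ◇

The case $\lambda=0$ shows that the phenomenon also occurs for the Kalman filter. Some restriction on $L$ is necessary in Theorem 2. For the unperturbed plant of the above proof with $n=2$, the variance of the fast state obeys its own scalar recursion, and its distribution is singular by Theorem 1.

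## IV. An Example

Consider the plants with $B=I$, $C=[1\ \ {-1}]$, $R=1$, $T=0$ and
$$A=\begin{bmatrix}0.9802&0.0198-h/99\\0&1-h\end{bmatrix},\qquad S=[0\ \ 5h],\qquad Q=\begin{bmatrix}1.9608&0.0195\\0.0195&1.9605\end{bmatrix}.$$
The value $h=0.0198$ gives the plant simulated in [1]. Since $CQC^T=3.8823>R$, Theorem 1 applies for all $h\in(0,1)$ and $\lambda\ge0$. The PCM simulated there therefore has no joint density.

For small $h$, put $\varkappa=(98/99)/(0.0198-h)$. The coordinates $x_2$ and $x_1-(1+h\varkappa)x_2$ give (3), with
$$A_f=0.9802,\qquad H_f=\mathrm{col}\{0.9802,\,0\},\qquad c=\mathrm{col}\{(1-h)\varkappa,\ 5\sqrt\lambda\}.$$
The data converge as $h\to0$. In the limit (C1) holds, and
$$\bar y=0.98025,\quad \bar v=-1.941/0.0198,\quad \bar N=[\bar U\ \ 0],\quad \bar\Omega=\mathrm{diag}\{1+\bar U,1\}.$$
Condition (C2) reduces to $98y/99\ne1.941$ on $[0,\bar y]$, which is true. The slow eigenvector tends to $\mathrm{col}\{1,1\}$, so Theorem 2 covers every entry of the PCM. For each fixed $\lambda\ge0$ and all sufficiently small $h$, the entries have densities with $\asymp1/h$ continuous derivatives. It is not proved that $h=0.0198$ is small enough.

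## V. Concluding Remarks

A fractured support and smoothly distributed entries are compatible, and they occur together on open sets of plants. Under (C1) and (C2), and for small $h$, the order of smoothness is comparable to the time constant of the slow mode. A usable value of $h_0$ remains to be found. Unstable plants and plants with several slow modes are not covered.

## Appendix: Proofs of the Technical Results

**Proof of Lemma 2.** Put $d_0=\kappa/K$. Choose $l_1$, $d_1$ and $l_2$, in this order, so that
$$K\theta^{l_1}\le d_0/8,\qquad d_1=d_0\kappa^{l_1}/(256K),\qquad K\theta^{l_2}\le d_1 .$$
Let $\mu=(1-\cos(d_0/4))/2$. The lemma is trivial for bounded $\Delta_0$, so assume that $\Delta_0>K$ and $l\ge l_1$. Let $J$ be the largest integer with $\kappa^{Jl_2}\Delta_0>K$. Then $Jl_2<l$, and $\Delta(\emptyset,\beta)>1$ for live $\beta$ with $|\beta|\le Jl_2$.

For $|\beta|=jl_2$ with $0\le j\le J$, put $X_\beta(a)=\mathbf E[f(w)e^{i\Theta(a,w)}\mid w\in[\beta]]$. By downward induction on $j$, we construct functions $Y_\beta\ge|X_\beta|$ with two properties.

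- (i) $\mathbf E\,Y_\beta^2\le(1-\mu p_0^{l_1+l_2})^{J-j}\,\mathbf E[|f|^2\mid w\in[\beta]]$.
- (ii) If $\beta$ is live, $|\alpha|\le2l$ and $\Delta(\alpha,\beta)\le d_1$, then $Y_\beta$ is constant on $[\alpha]$. Moreover, for each $w\in[\beta]$, the oscillation of $X_\beta e^{-i\Theta(\cdot,w)}$ on $[\alpha]$ is at most $4\Delta(\alpha,\beta)Y_\beta$.

Property (i) for $j=0$ and the Cauchy–Schwarz inequality prove the lemma.

Take $Y_\beta=0$ if $\beta$ is not live, and $Y_\beta=\mathbf E[|f|\mid w\in[\beta]]$ if $j=J$. Now let $\beta$ be live with $j<J$. Its *children* $\beta'$ are its extensions by $l_2$ letters. They have conditional probabilities $\pi_{\beta'}\ge p_0^{l_2}$. Put $\bar Y=\sum\pi_{\beta'}Y_{\beta'}$.

Partition the words $a$ according to their shortest prefix $\alpha$ with $\Delta(\alpha,\beta)\le1$. By (8), $1\le|\alpha|\le l$ and $\Delta(\alpha,\beta)\ge d_0$. Also $\Delta(\alpha,\beta')\le d_1$ for live children, so every $Y_{\beta'}$ is constant on $[\alpha]$. We claim that there are a child $\beta_0$ and a word $\alpha'$ of length $l_1$ with
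$$|X_\beta|\le\bar Y-\mu\pi_{\beta_0}Y_{\beta_0}\quad\text{on }[\alpha\alpha'].\tag{a.1}$$

This is clear if some child is not live. Otherwise, choose $a_1,a_2,w_1,w_2$ attaining $\Delta(\alpha,\beta)$. Since $d_1<d_0$, the words $w_1,w_2$ belong to different children $\beta_1,\beta_2$. By (ii), there are constants $c_k$ with $|c_k|\le Y_{\beta_k}$ and
$$|X_{\beta_k}-c_ke^{i\Theta(\cdot,w_k)}|\le4d_1Y_{\beta_k}\quad\text{on }[\alpha],\qquad k=1,2 .$$
If $|c_k|\le Y_{\beta_k}/2$ for some $k$, then $|X_{\beta_k}|\le\frac34Y_{\beta_k}$ and (a.1) follows.

If not, $\arg X_{\beta_k}$ is within $16d_1$ of $\arg c_k+\Theta(\cdot,w_k)$. The values of $\arg(c_1/c_2)+\Theta(\cdot,w_1)-\Theta(\cdot,w_2)$ at $a_1$ and $a_2$ differ by an amount in $[d_0,1]$. One of them is therefore at least $d_0/2$ away from $2\pi\mathbb Z$. On the set $[\alpha\alpha']$ containing that word, this function varies by at most $d_0/8$. The angle between $X_{\beta_1}$ and $X_{\beta_2}$ is thus at least $d_0/4$ there. Two complex numbers at such an angle satisfy
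$$|z_1+z_2|\le|z_1|+|z_2|-\mu\min\{|z_1|,|z_2|\}.$$
The right side increases with both moduli, which proves (a.1).

On $[\alpha]$, define $Y_\beta=\bar Y-\mu\pi_{\beta_0}Y_{\beta_0}\mathbf 1_{[\alpha\alpha']}$. The Cauchy–Schwarz inequality gives
$$Y_\beta^2\le\left(1-\mu p_0^{l_2}\mathbf 1_{[\alpha\alpha']}\right)\sum\pi_{\beta'}Y_{\beta'}^2 .$$
The sum is constant on $[\alpha]$, and $[\alpha\alpha']$ has conditional probability at least $p_0^{l_1}$. This gives (i).

Finally, let $|\alpha''|\le 2l$ and $\Delta(\alpha'',\beta)\le d_1$. By (8), $\alpha''$ extends one of the partition words by more than $l_1$ letters, so $Y_\beta$ is constant on $[\alpha'']$. The oscillation in (ii) is at most
$$\sum\pi_{\beta'}\left(4\Delta(\alpha'',\beta')+\Delta(\alpha'',\beta)\right)Y_{\beta'}\le2\Delta(\alpha'',\beta)\bar Y\le4\Delta(\alpha'',\beta)Y_\beta .$$
This completes the induction. ◇

**Proof of Theorem 1.** The matrix inverted in (1) for $\gamma=1$ is strictly larger than $[A\ G]^TC^TR^{-1}C[A\ G]$. Hence $Cg_1(P)C^T<R$. On the other hand, $Cg_0(P)C^T\ge CGG^TC^T$. The two maps therefore have disjoint ranges, and both are injective by (4). So $P_\infty$ is a continuous injective function of the arrival sequence, and its range $\mathcal S$ is a Cantor set.

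Let $\mathcal O=\{P:0<P<W_1\}$. This set misses both ranges. Consequently the sets $g_\omega(\mathcal O)$, over all finite words, are pairwise disjoint. They lie in $\{0\le P\le\bar P\}$, so their volumes are summable.

The Jacobian of $g_\omega$ is $(|\det E_\omega|/\det(I+PM_\omega))^{n+1}$, which is nonincreasing in $P$. Every point of $\mathcal S$ is larger than every point of $\mathcal O$. Therefore, as $m\to\infty$,
$$\mathrm{vol}\,\mathcal S\le\sum_{|\omega|=m}\mathrm{vol}\,g_\omega(\mathcal S)\le\frac{\mathrm{vol}\,\mathcal S}{\mathrm{vol}\,\mathcal O}\sum_{|\omega|=m}\mathrm{vol}\,g_\omega(\mathcal O)\longrightarrow0 .\qquad ◇$$

The proof of Theorem 2 needs two further lemmas. In both, $h$ is small, and constants depend only on the compact set of data unless stated otherwise.

Multiply the slow state by $\epsilon=\sqrt h$. Then $G=\mathrm{col}\{\epsilon b^T,G_f\}$, $H=[\epsilon c\ \ H_f]$, and $W_1\gtrsim\mathrm{diag}\{h,I\}$. Write
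$$P=\begin{bmatrix}y&\epsilon v^T\\ \epsilon v&U\end{bmatrix},\qquad N=\begin{bmatrix}\epsilon\psi^T\\N_f\end{bmatrix},\qquad \begin{aligned}\psi&=(1-h)(yc+H_fv)+Db,\\ N_f&=A_f(hvc^T+UH_f^T)+G_fD^T.\end{aligned}$$
By (2), one step is given by
$$\begin{aligned}y^+&=(1-h)^2y+h\|b\|^2-\gamma h\psi^T\Omega^{-1}\psi,\\ v^+&=(1-h)A_fv+G_fb-\gamma N_f\Omega^{-1}\psi,\\ U^+&=A_fUA_f^T+G_fG_f^T-\gamma N_f\Omega^{-1}N_f^T .\end{aligned}\tag{a.2}$$
In particular, $\bar P$ has coordinates $(\bar y+O(h),\bar v+O(h),\bar U)$. With $F_f=A_f-\gamma N_f\Omega^{-1}H_f$,
$$F_\gamma=\begin{bmatrix}1-h-\gamma h\psi^T\Omega^{-1}c&-\gamma\epsilon\psi^T\Omega^{-1}H_f\\-\gamma\epsilon N_f\Omega^{-1}c&F_f\end{bmatrix}.\tag{a.3}$$

Since $[H\ D]^T[H\ D]\lesssim\mathrm{diag}\{h,I\}$, formula (1) gives, for a constant $K_0$,
$$g_\gamma(\delta I)\ge\mathrm{diag}\left\{\frac{(1-h)^2\delta}{1+K_0h\delta},\,0\right\}+K_0^{-1}\mathrm{diag}\{h,I\}.$$
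This is at least $\delta I$ for all $\delta$ below a bound independent of $h$. Fix such a $\delta$, small enough that (C2) holds on $[0,(1+4\delta)\bar y]$. Then $\{\delta I\le P\le\bar P\}$ contains $\bar P$ and is invariant. The set
$$\mathcal K=\{\delta I/8\le P\le(1+3\delta)\bar P\}$$
is also invariant. Put $\mathcal I_1=[\delta/2,(1+\delta)\bar y]$ and $\mathcal I_2=[\delta/4,(1+2\delta)\bar y]$.

For a constant $V$, call a pair $(P,r)$ *admissible* if $P\in\mathcal K$, $r=\mathrm{col}\{1,\epsilon\varrho\}$, and $v$ and $\varrho$ are at most $V$ in the norm $\|x\|_{U^{-1}}=(x^TU^{-1}x)^{1/2}$. Let $\Pi_r=[-\epsilon\varrho\ \ I]$, whose kernel is spanned by $r$. Define $g_\omega(P,r)=(g_\omega(P),r^+)$, together with $\sigma_\omega,\hat F_\omega,x_\omega,z_\omega$, by $e^Tr^+=1$ and
$$F_\omega r=\sigma_\omega r^+,\qquad \Pi_{r^+}F_\omega=\hat F_\omega\Pi_r,\qquad x_\omega=F_\omega^Te/\sigma_\omega=e+\epsilon\Pi_r^Tz_\omega .$$
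Thus $\sigma_\omega$ and $\hat F_\omega$ are the slow and fast parts of $F_\omega$. Both are multiplicative along an orbit, and
$$z_{\omega\omega'}=z_\omega+\sigma_\omega^{-1}\hat F_\omega^T\,(z_{\omega'}\circ g_\omega).\tag{a.4}$$

The *line* of $(P,r)$ is $\ell(s)=P+(s-y)rr^T$. It is parametrized by its first entry, and its points are always paired with the direction $r$. Let $\bar\ell$ be the line of $(\bar P,e)$, and let $\mathcal L$ consist of the lines of all pairs $g_\omega(\bar P,e)$. By (6), lines are mapped to lines, which defines $g_\omega\ell$ and a scalar map $\Psi_{\omega,\ell}$:
$$g_\omega(\ell(s))=(g_\omega\ell)(\Psi_{\omega,\ell}(s)).$$
Put $|\ell-\ell'|=\max_{s\in\mathcal I_2}\|\ell(s)-\ell'(s)\|$.

**Lemma A1.** There are constants $V$, $K\ge1$ and $\theta<1$ with the following properties.

(a) Admissibility is preserved by each $g_\omega$, and $\ell(s)$ is admissible for $\ell\in\mathcal L$, $s\in\mathcal I_2$.

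(b) At admissible pairs,
$$|\log\sigma_\omega|\le Kh|\omega|,\quad \|F_\omega\|\lesssim e^{-h|\omega|/K},\quad \|\hat F_\omega\|\lesssim\theta^{2|\omega|},\quad \|\hat F_\omega^{-1}\|\le K^{|\omega|},\quad \|z_\omega\|\lesssim1 .$$

(c) When the admissible pair is changed, $\sigma_\omega$ and $\|\hat F_\omega\|$ change by bounded factors. The vector $x_\omega$ is Lipschitz in $(P,r)$, uniformly in $\omega$. The matrix $\hat F_\omega$ depends only on the line.

(d) For $\ell\in\mathcal L$, one has $\Psi_{\omega,\ell}'=\sigma_\omega^2$ and $\Psi_{\omega,\ell}^{(k)}=O_k(\sigma_\omega^2)$ on $\mathcal I_2$. If $|\omega|$ exceeds a bound depending on $h$, then $\Psi_{\omega,\ell}(\mathcal I_2)\subset\mathcal I_1$.

(e) For $\ell,\ell'\in\mathcal L$ and $s\in\mathcal I_2$,
$$|g_\omega\ell-g_\omega\ell'|\lesssim\sigma_\omega^{-2}\|\hat F_\omega\|\,|\ell-\ell'|\lesssim\theta^{|\omega|}|\ell-\ell'|,$$
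$$|\Psi_{\omega,\ell}(s)-\Psi_{\omega,\ell'}(s)|\lesssim\min\{|\ell-\ell'|,\ h\sigma_\omega^2\}.$$

**Proof.** (a) On $\mathcal K$, the matrices $N_f$ and $\Omega^{-1}$ are bounded. The lower right block of (7) gives $U^+-F_fUF_f^T\gtrsim I$. Hence $F_f$ has norm at most some $\theta_0<1$ from $\|\cdot\|_{U^{-1}}$ to $\|\cdot\|_{(U^+)^{-1}}$. By (a.2) and (a.3),
$$v^+=(1-h)F_fv+O(1),\qquad \sigma_\gamma\varrho^+=F_f\varrho+O(1),\qquad \sigma_\gamma=1+O_V(h),$$
where the $O(1)$ bounds do not depend on $V$. Admissibility is therefore preserved for every large $V$, once $h$ is small.

The pairs $g_\omega(\bar P,e)$ thus have bounded $v,\varrho$, and they satisfy $\delta I\le P\le\bar P$. Along their lines, $v$ changes by $(s-y)\varrho$ and $U$ by $O(h)$. So $\ell(s)=\mathrm{diag}\{s,U\}+O(\epsilon)$ belongs to $\mathcal K$ for $s\in\mathcal I_2$. Enlarging $V$ proves (a).

(b) The first bound follows from $\sigma_\gamma=1+O(h)$, and the second from (7). By (a.3),
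$$\hat F_\gamma=F_f+\gamma h\varrho^+\psi^T\Omega^{-1}H_f,\qquad z_\gamma=-\gamma\sigma_\gamma^{-1}H_f^T\Omega^{-1}\psi .\tag{a.5}$$
This gives the third bound for any fixed $\theta<1$ with $\theta^2>\theta_0$. Next, $\sigma_\gamma\det\hat F_\gamma=\det E_\gamma/\det(I+PM_\gamma)$. Up to $O(\epsilon)$, the matrix $E_\gamma$ is block diagonal, with blocks $1$ and one of the two invertible matrices in (C1). This gives the fourth bound. The fifth follows by summing (a.4).

(c) Use the bases formed by $r$, respectively $r^+$, and the fast unit vectors. These changes of basis and their inverses are bounded. In them, $F_\omega$ is
$$\mathrm{diag}\{\sigma_\omega,\hat F_\omega\}\begin{bmatrix}1&\epsilon z_\omega^T\\0&I\end{bmatrix}.$$
Since $\|\hat F_\omega\|\lesssim\sigma_\omega$, its two largest singular values are comparable to $\sigma_\omega$ and $\|\hat F_\omega\|$. By (5), used in both directions, singular values change by bounded factors on $\mathcal K$. The Lipschitz bound also follows from (5). If $P-P'$ is a multiple of $rr^T$, then (5) shows that $\Pi_{r^+}$ annihilates $F_\omega(P')-F_\omega(P)$. This proves the last assertion.

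(d) The derivative formulas follow from (6), using the left endpoint of $\mathcal I_2$ as base point for the higher derivatives. The interval $\Psi_{\omega,\ell}(\mathcal I_2)$ has length $O(e^{-2h|\omega|/K})$. It contains the first entry of a matrix between $\delta I$ and $\bar P$. This gives the inclusion.

(e) Put $Y=g_\omega(\ell'(s))-g_\omega(\ell(s))$, and let $r^+$ be the direction of $g_\omega\ell$. By (4), $\Pi_{r^+}Y=O(\|\hat F_\omega\||\ell-\ell'|)$. At the parameter $\Psi_{\omega,\ell'}(s)$, the two image lines differ by $Z=Y-Y_{11}r^+r^{+T}$. This matrix is symmetric, with $Z_{11}=0$ and $\Pi_{r^+}Z=\Pi_{r^+}Y$. So $Z$ obeys the same bound. The difference of the image lines is affine, and these parameters fill an interval of length $\asymp\sigma_\omega^2$. Extrapolation to $\mathcal I_2$ gives the first estimate.

Finally, (4) gives $Y_{11}=\sigma_\omega\sigma_\omega'\,x_\omega^T(\ell'(s)-\ell(s))x_\omega'$, where primes refer to $\ell'(s)$. The middle matrix has first entry zero and off-diagonal blocks $O(\epsilon)$, while both vectors are $e+O(\epsilon)$. This gives the second estimate. ◇

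The next lemma is where (C2) is used. Fix $\ell\in\mathcal L$, a word $u$, and $t\in\mathcal I_1$. Let $w$ range over words of length $m$, and $a$ over words of a fixed length at least $m$. Put $\ell_w=g_{wu}\ell$ and $\ell_*=\ell_{0^m}$, and let $\tau\ge\max_w|\ell_w-\ell_*|$. With $x_a$ evaluated at $\ell_*(t)$, define
$$\Theta_t(a,w)=x_a^T(\ell_w(t)-\ell_*(t))x_a,\qquad \mathcal W_t=\{w:t\in\Psi_{wu,\ell}(\mathcal I_2)\}.\tag{a.6}$$
With each factor evaluated at $(\bar P,e)$, define
$$d(\alpha,\beta)=h\,\sigma_{\beta u}\,\sigma_\alpha^{-1}\|\hat F_{\beta u\alpha}\| .$$

**Lemma A2.** Let $m$ exceed a bound depending on $h$. If $|\alpha|,|\beta|\le m/2$ and $\beta$ is live for $\mathcal W_t$, then the mixed differences of $\Theta_t$ satisfy
$$\Delta(\alpha,\beta)\lesssim d(\alpha,\beta)+\tau^2,\qquad d(\alpha,\beta)\lesssim\Delta(\alpha,\beta)+\tau^2 .$$

**Proof.** Write $a=\alpha\tilde a$, $w=\tilde w\beta$ and $\tilde\ell=g_{\tilde w}\ell$, and likewise for $a',w'$. By liveness and (d), there is $s_0\in\mathcal I_1$ with $\Psi_{\beta u,\tilde\ell}(s_0)=t$ for one choice of $\tilde w$. By (d) and (e), for every $\tilde w$ this equation has a solution $s=s_0+O(h)$ in $\mathcal I_2$. Put $P=\tilde\ell(s)$ and $P'=\tilde\ell'(s)$. Then $g_{\beta u}(P)=\ell_w(t)$, and $g_{\beta u}(P')$ lies on $\ell_{w'}$.

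The mixed difference of $\Theta_t$ equals
$$(x_a-x_{a'})^TZ(x_a+x_{a'}),\qquad Z=\ell_w(t)-\ell_{w'}(t).$$
By (c), at a cost of $O(\tau^2)$ we may evaluate the left factor at $\ell_{w'}(t)$ and the right factor at $\ell_w(t)$. Let $\Pi$ and $\tilde\Pi$ belong to the lines $\ell_{w'}$ and $\tilde\ell'$. By (a.4), (4) and the product rule,
$$(x_a-x_{a'})^T=\epsilon\sigma_\alpha^{-1}\mathsf z^T\hat F_\alpha\Pi,\qquad \Pi Z=\hat F_{\beta u}\tilde\Pi(P-P')F_{\beta u}(P)^T,\qquad F_{\beta u}(P)^Tx_a=\sigma_{\beta u}x_{\beta ua}.$$
Here $\mathsf z=z_{\tilde a}-z_{\tilde a'}$ is evaluated at $g_\alpha(\ell_{w'}(t))$. As $\hat F$ depends only on the line, the mixed difference is
$$h\,\sigma_{\beta u}\sigma_\alpha^{-1}\,\mathsf z^T\hat F_{\beta u\alpha}\,\mathsf v+O(\tau^2),\tag{a.7}$$
where $\hat F_{\beta u\alpha}$ is evaluated on $\tilde\ell'$, and
$$\mathsf v=\epsilon^{-1}\tilde\Pi(P-P')(x_{\beta ua}+x_{\beta ua'})=2(v-v')+(U-U')(z_{\beta ua}+z_{\beta ua'})+O(h).$$
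Both $\mathsf z$ and $\mathsf v$ are bounded. With (c), this proves the first inequality.

For the second, let $\tilde a'$ and $\tilde w'$ consist of zeros. This fixes the matrix $\hat F=\hat F_{\beta u\alpha}$ and the first entry $y_1$ of $g_\alpha(\ell_{w'}(t))$. For an integer $k$ and $0\le i,j\le n-2$, take
$$\tilde a=0^{k+i}\,1\,0\cdots0,\qquad \tilde w=0\cdots0\,1\,0^{k+j}.$$
Write $\mathcal E$ for any term of size $O(\|A_f^k\|)+O_k(h)$.

For a dropped measurement, $\hat F_0=A_f$ and $z_0=0$. After $k+i$ droppings, $(y,v,U)=(y_1,\bar v,\bar U)+\mathcal E$. Hence (a.4) and (a.5) give
$$\mathsf z=-(A_f^T)^k\left[(A_f^T)^iH_f^Tq(y_1)+\mathcal E\right].$$

Next, $g_0\bar\ell=\bar\ell$. By (e), for large $m$ the lines $\tilde\ell'$ and $\tilde\ell$ are within $h^2$ of $\bar\ell$ and $g_{10^{k+j}}\bar\ell$, respectively. Apply (a.2) starting from $\bar\ell(s_0)$. The first entry moves by $O_k(h)$, and moving it to $s$ along the line changes $v$ and $U$ by $O_k(h)$. Therefore
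$$v-v'=-A_f^{k+j}\bar Nq(s_0)+O_k(h),\qquad U-U'=-A_f^{k+j}\bar N\bar\Omega^{-1}\bar N^T(A_f^T)^{k+j}+O_k(h).$$
Since $A_f$ is invertible,
$$\mathsf v=-2A_f^k\left[A_f^j\bar Nq(s_0)+\mathcal E\right].$$

By (C2) and compactness, the vectors $(A_f^T)^iH_f^Tq(y_1)$ form a basis with uniformly bounded inverse, and so do the vectors $A_f^j\bar Nq(s_0)$. Fix $k$ large, and then take $h$ small. It follows that
$$\max_{i,j}|\mathsf z^T\hat F\mathsf v|\gtrsim\|A_f^k\hat FA_f^k\|\gtrsim\|\hat F\| .$$
Together with (a.7) and (c), this proves the second inequality. ◇

**Proof of Theorem 2.** A constant $\eta\in(0,1/40)$, independent of $h$, is chosen in Step 3. Fix a small $h$ and let $\xi\to+\infty$. Multiplicative constants may now depend on $h$ and $\Phi$. The constants in exponents, including those in $\xi^{O(h)}$, and the constants used in (8) do not. Additive terms that are $O(\xi^{-k})$ for every $k$ are omitted. The norm of a function is its $L^2(\mathbb R)$ norm.

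Put $m=\lceil4\log\xi/\log(1/\theta)\rceil$. By (b), there is an integer $J\asymp\eta/h$, independent of $\xi$, such that $\sigma_\omega^2\ge\xi^{-\eta}$ for $|\omega|\le3mJ$. For $|\omega|\le3m$, a change of variable by $\Psi_{\omega,\ell}$ changes norms by at most a factor $\xi^{O(h)}$. We show that each of $J$ blocks of $3m$ steps gains a fixed power of $\xi$.

*Step 1: Frequencies.* The derivative of $\log\det$ along a line is $r^TP^{-1}r\asymp1$. In the present coordinates, the derivative of the linear function $\Phi$ along a line is $h^{-1}(L_{11}+O(h\|L\|))$. For large $\kappa_3$, it is bounded away from zero. By (d), the function $s\mapsto\Phi(g_\omega(\ell(s)))$ has first derivative of modulus $\asymp\sigma_\omega^2$ and higher derivatives $O(\sigma_\omega^2)$.

Let $\chi$ be a smooth cutoff, supported in the interior of $\mathcal I_2$ and equal to $1$ near $\mathcal I_1$. Let $X$ be any average of functions $\chi(s)e^{i\xi\Phi(g_\omega(\ell(s)))}$ with $|\omega|\le3mJ$. Repeated integration by parts gives $\widehat X(\zeta)=O((\xi+|\zeta|)^{-k})$, for every $k$, outside
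$$\mathcal B=\{\xi^{1-2\eta}\le|\zeta|\le\xi^{1+\eta}\}.$$
The same holds after multiplication by a cutoff whose $j$-th derivative is $O(\xi^{j/2})$ for each $j$. In particular,
$$\|X'\|\le\xi^{1+\eta}\|X\|,\qquad \sup|X|\le\xi\|X\|,\qquad \sup|X'|\le\xi^{7/4}\|X\|.\tag{a.8}$$

*Step 2: The recursion.* For $0\le j\le J$, define
$$f_j(\gamma,\ell;s)=\chi(s)\,\mathbf E\left[e^{i\xi\Phi(g_{\gamma_1\cdots\gamma_{3mj}}(\ell(s)))}\,\middle|\,\gamma_0=\gamma\right].$$
By (d), with $\omega=\gamma_1\cdots\gamma_{3m}$,
$$f_{j+1}(\gamma,\ell;s)=\chi(s)\,\mathbf E\left[f_j(\gamma_{3m},g_\omega\ell;\Psi_{\omega,\ell}(s))\mid\gamma_0=\gamma\right].\tag{a.9}$$
Let $\mu_j=\sup_{\gamma,\ell}\|f_j(\gamma,\ell;\cdot)\|$. Let $\Lambda_j$ be the larger of the two Lipschitz constants of $\ell\mapsto f_j(\gamma,\ell;\cdot)$, from $\mathcal L$ to $L^2$. Then $\mu_0=O(1)$ and $\Lambda_0=O(\xi)$. Vary the line and the argument in (a.9) separately. By (e) and (a.8),
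$$\Lambda_{j+1}\le\xi^{-3}\Lambda_j+O(\xi^{7/4})\mu_j .\tag{a.10}$$

*Step 3: Cancellation in one block.* We prove that, for some $\eta_2>0$ independent of $h$,
$$\mu_{j+1}\le\xi^{-\eta_2}\mu_j+\xi^{-3}\Lambda_j .\tag{a.11}$$

Fix $\gamma$ and $\ell$. Split $\omega=wua$, where $|w|=m$, and $u$ is the shortest word following $w$ for which $\|\hat F_u\|\le\xi^{-1+5\eta}$ at $(\bar P,e)$. By (b), $1\le|u|\le m$ and $\|\hat F_u\|\asymp\xi^{-1+5\eta}$.

Condition on $u$. This event involves only the letters of $u$. So $w$ and $a$ are independent, and they satisfy the probability assumption of Lemma 2 with $p_0=p^2$. Use the notation of (a.6). By (e), we may take $\tau=\xi^{-1+6\eta}$.

Replace the line $g_a\ell_w$ in (a.9) by $g_a\ell_*$. Since $|a|\ge m$, this costs at most $\xi^{-3}\Lambda_j$ in norm. Pair the result with a function of norm one, and substitute $t=\Psi_{wu,\ell}(s)$. We obtain
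$$\mathbf E\int X_a(t')\,\overline{\varphi_w(t)}\,dt,\qquad X_a=\chi\cdot f_j(\gamma_{3m},g_a\ell_*;\Psi_{a,\ell_*}(\cdot)),\tag{a.12}$$
where $t'$ solves $\Psi_{a,\ell_*}(t')=\Psi_{a,\ell_w}(t)$.

The function $\varphi_w$ depends only on $w$. It is supported in $\Psi_{wu,\ell}(\operatorname{supp}\chi)\subset\mathcal I_1$, and $\|\varphi_w\|\le\xi^{O(h)}$. The function $X_a$ depends only on $a$. It is of the type in Step 1, and $\|X_a\|\le\xi^{O(h)}\mu_j$.

By (4) and (5), $\Psi_{a,\ell_w}(t)-\Psi_{a,\ell_*}(t)=\sigma_a^2(\Theta_t(a,w)+O(\tau^2))$. Hence (d) gives
$$t'=t+\Theta_t(a,w)+O(\tau^2).$$
Partition $\mathcal I_1$ into intervals of length $\asymp\xi^{-1/2}$, and choose a point $t_k$ in the $k$-th one. By (c), $\Theta_t$ is $O(\tau)$-Lipschitz in $t$. On the $k$-th interval, $t'$ is therefore within $\tau_1=O(\tau\xi^{-1/2})$ of $t+\Theta_{t_k}(a,w)$.

Replace $t'$ by this value. The pointwise error in $X_a$ is at most the integral of $|X_a'|$ over the $\tau_1$-neighborhood of that value. By (a.8), the total error in (a.12) is
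$$O(\tau_1)\,\mathbf E\|X_a'\|\|\varphi_w\|\le\xi^{-1/4}\mu_j .$$

Let $\varphi_{w,k}$ be the restriction of $\varphi_w$ to the $k$-th interval. Let $X_{a,k}=\chi_kX_a$, where the smooth cutoffs $\chi_k$ equal $1$ on the doubled intervals, have bounded overlap, and are as in Step 1. By Plancherel's theorem, it remains to bound
$$\sum_k\int_{\mathcal B}\left|\mathbf E\,\widehat X_{a,k}(\zeta)\,\overline{\widehat\varphi_{w,k}(\zeta)}\,e^{i\zeta\Theta_{t_k}(a,w)}\right|d\zeta .\tag{a.13}$$

We check the hypotheses of Lemma 2 for the phase $\zeta\Theta_{t_k}$, the set $\mathcal W_{t_k}$, and $l=\lceil9\eta\log\xi/\log(1/\theta)\rceil$. Note that $2l\le m/2$.

- If $\varphi_{w,k}\neq0$, then $t_k$ is within $O(\xi^{-1/2})$ of $\Psi_{wu,\ell}(\operatorname{supp}\chi)$. Since $\Psi_{wu,\ell}'\ge\xi^{-\eta}$, it follows that $w\in\mathcal W_{t_k}$.
- By (b), (c) and multiplicativity, $d(\alpha,\beta)$ satisfies (8) with constants independent of $h$ and $\eta$. Also $\xi^{-1+4\eta}\le d(\emptyset,\emptyset)\le\xi^{-1+6\eta}$.
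- Fix $\eta$ so small that this implies $d(\alpha,\beta)\ge\xi^{-3/2}$ for $|\alpha|,|\beta|\le2l$. Since $\tau^2=o(\xi^{-3/2})$, Lemma A2 shows that the mixed differences of the phase are $\asymp|\zeta|\,d(\alpha,\beta)$ for live $\beta$. So (8) holds for the phase, with constants independent of $h$.
- For $\zeta\in\mathcal B$, one has $\xi^\eta\le\Delta_0\le\xi^{8\eta}$, while $\theta^{-l}\ge\xi^{9\eta}$.

Lemma 2 and the Cauchy–Schwarz inequality in $k$ and $\zeta$ now bound (a.13) by $\xi^{-\eta\eta_1+O(h)}\mu_j$. Averaging over $u$ proves (a.11) for small $h$.

*Step 4: Conclusion.* By (a.10) and (a.11), the quantity $\mu_j+\xi^{-2}\Lambda_j$ is multiplied by at most $\xi^{-\eta_3}$ in each block, where $\eta_3>0$ is independent of $h$. The number $J$ of blocks does not depend on $\xi$, so the omitted terms stay negligible. By (a.8),
$$\sup|f_J|=O(\xi^{1-\eta_3J}).$$
Start the recursion from $\bar P$. At every time, the PCM is then $\ell(s)$ for some $\ell\in\mathcal L$ and $s\in\mathcal I_1$. Conditioning at time $t-3mJ$ gives $|\mathbf E\,e^{i\xi\Phi(P_{t|t})}|\le\sup|f_J|$. Let $t\to\infty$. Since $J\gtrsim1/h$, this is the asserted decay, and negative $\xi$ follow by conjugation. Fourier inversion completes part 1.

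For part 2, choose an arrival sequence maximizing $\Phi(P_\infty)$. With probability at least $p^j$, the last $j$ indicators agree with it. By (4) and (b), $\Phi(P_\infty)$ is then within $O(e^{-2hj/K})$ of its maximum. A $C^k$ density that vanishes beyond this maximum gives mass $O(x^{k+1})$ to its $x$-neighborhood. Letting $j\to\infty$ yields $k+1\le K\log(1/p)/(2h)$. ◇
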